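# Revisiting the NCA Contrastive Loss through the Lens of Noise Stability: Two Positives Can Make a Dictator

Claude

*Autonomous unpublished manuscript*

## Abstract

The neighborhood component analysis (NCA) contrastive loss sums $M$ positives inside the logarithm, and was proposed as an improvement on SimCLR, the case $M=1$. We show that a second positive can instead remove all but one input feature from the optimal representation. Our inputs have $n$ independent uniform features with $q$ values each, and an augmentation redraws each feature with probability $\varepsilon$. For every $M\ge2$, temperature and number of negatives, if $\varepsilon$ is small enough and $q\varepsilon$ and the embedding dimension are large enough, then every global minimizer of the population NCA loss is a *dictator*: it depends on a single feature. On the same data, every SimCLR minimizer encodes all $n$ features linearly. At temperature at least 1 and with enough negatives, "small enough" can be replaced by $\varepsilon\le1/3$. Accuracy on a downstream majority task then falls from $1$ to at most $\frac12+\frac1{2\sqrt n}$. The proof rests on a new noise stability inequality for sphere-valued functions.

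## 1. Introduction

Contrastive learning trains an encoder $f$ to place an anchor $x$ near its augmentations $x^+$ and far from independent samples $x^-$. Ko et al. (2022) interpret this as the stochastic nearest neighbor objective of NCA (Goldberger et al., 2004), which leads them to a loss with $M$ positives and $N$ negatives. For a unit-norm encoder, temperature $t=1/\beta$ and similarity $s(x,y)=f(x)^Tf(y)$, it reads

(NCA loss $\mathcal L_M$)

$$
\mathcal L_M(f)=\mathbb E\log\Big(1+\frac BA\Big),\qquad A=\sum_{j=1}^Me^{\beta s(x,x_j^+)},\quad B=\sum_{i=1}^Ne^{\beta s(x,x_i^-)}. \tag{1}
$$

The SimCLR loss (Chen et al., 2020) is $\mathcal L_1$. Ko et al. support $M>1$ with experiments and with a generalization bound whose complexity term decreases in $M$. The natural strengthening would be a guarantee that, with enough data and capacity, minimizing $\mathcal L_M$ is never much worse downstream than minimizing $\mathcal L_1$.

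We prove that no such general guarantee exists, for any $M\ge2$, $N$ or $t$. The sum inside the logarithm rewards an encoder that matches some positives perfectly and misses the others entirely. When augmentations corrupt features at random, the extreme way to do this is to read just one feature.

Our contributions are the following.

- We bound the NCA loss of an arbitrary encoder from below in terms of its distance from a dictator, for small corruption rates and large alphabets (Theorem 3.1). The constants depend on neither the number of features nor the embedding dimension.
- We find the SimCLR minimizer exactly on the same data (Theorem 3.2). This gives perfect accuracy at $M=1$ and nearly chance accuracy at $M\ge2$ (Corollary 4.1).
- We show that our alphabet condition $q\gtrsim1/\varepsilon$ is necessary up to a constant when there are many features (Theorem 4.2). We also treat every corruption rate, given enough negatives, for encoders with no dominant direction (Theorem 4.3).

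## 2. Related Work

**Contrastive learning with several positives.** Sums of positives inside the logarithm also appear in the soft nearest neighbor loss (Frosst et al., 2019) and in MIL-NCE (Miech et al., 2020). Khosla et al. (2020) found that summing inside performs worse than summing outside, and explained this through gradients. Shidani et al. (2024) study arithmetic and geometric averages of views as bounds on mutual information. We compare the global minimizers.

**Feature suppression.** Chen, Luo and Li (2021) observed that contrastive encoders can ignore input features. The closest theory is due to Robinson et al. (2021). With independent features, they show that suppressing and non-suppressing encoders can tie for the optimum. They also show that features held constant across the anchor, positive and negatives are suppressed. Saunshi et al. (2022) construct bad minimizers when augmentations do not overlap. Xue et al. (2023) prove suppression for minimum-norm linear minimizers of the spectral loss, when the dimension is small or the augmentations favor irrelevant features.

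In our setting all features are interchangeable, augmentations overlap, and the encoder is unrestricted. Suppression still occurs at *every* minimizer, and it disappears when $M=1$.

**Tools.** Our augmentation is a variant of the feature corruption in SCARF (Bahri et al., 2022). Awasthi et al. (2022) use the convexity of $\mathcal L_1$ in the Gram matrix to study latent classes, and we use it for Theorem 3.2. For $M\ge2$ that convexity fails. There we use Fourier analysis on product spaces (O'Donnell, 2014), a lemma in the spirit of Friedgut, Kalai and Naor (2002), and the matrix entropy inequality of Chen and Tropp (2014).

## 3. A Separation between One Positive and Several

Section 3.1 gives the model, Section 3.2 the two main theorems, and Section 3.3 the idea of the proof. Full proofs are in the appendices.

### 3.1. Random feature corruption

The anchor $x$ and the negatives are independent and uniform on $[q]^n$, where $q\ge2$. Given $x$, the positives are independent. Each positive keeps each feature of $x$ independently with probability $\rho=1-\varepsilon\in(0,1)$, and otherwise redraws it uniformly. We write $\mathbb E_+$ and $\mathbb E_-$ for expectations over an anchor $x$ and one positive or one negative $y$.

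An *encoder* is any map from $[q]^n$ to the unit sphere of $\mathbb R^d$. Set

$$
\mu=\mathbb Ef,\qquad \Sigma=\mathbb Eff^T,\qquad \sigma=\|\Sigma\|_{\rm op},\qquad v=\operatorname{tr}\Sigma^2=\mathbb E_-s^2,
$$

so that $\|\mu\|^2\le\sigma\le\sqrt v$. A *dictator* is an encoder that depends on at most one feature. The quantity

$$
\eta(f)=\min_i\ \mathbb E\big\|f-\mathbb E[f\mid x_i]\big\|^2\in[0,1]
$$

vanishes exactly on dictators. Let $\mathcal L_M^{\rm dict}$ be the least loss of a dictator of any dimension. It is attained in dimension $q$.

### 3.2. The minimizers of the two losses

**Theorem 3.1.** *Let $M\ge2$. There are $\varepsilon_0(M,N,t)>0$, $N_0(M,t)$, and constants $c,C>0$ depending only on $(M,N,t)$, with the following property. Suppose that $q\ge C/\varepsilon$ and that either*

*(a) $t>0$, $N\ge1$ and $\varepsilon\le\varepsilon_0$; or*

*(b) $t\ge1$, $N\ge N_0$ and $\varepsilon\le1/3$.*

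*Then for all $n$ and $d$, every encoder satisfies*

$$
\mathcal L_M(f)\ \ge\ \mathcal L_M^{\rm dict}+c\,\varepsilon\,\eta(f). \tag{2}
$$

*In particular, if $d\ge q$, every global minimizer of $\mathcal L_M$ is a dictator.*

Case (b) includes $t=1$, the temperature at which Ko et al. write their losses.

For the comparison with SimCLR, let $\mathbf v_1,\dots,\mathbf v_q\in\mathbb R^{q-1}$ be the unit vertices of a centered regular simplex, and let

$$
f_{\rm all}(x)=n^{-1/2}(\mathbf v_{x_1},\dots,\mathbf v_{x_n}).
$$

**Theorem 3.2.** *Let $N\ge1$, $t>0$, $d\ge n(q-1)$ and $q\ge(1+e^{2\beta})(1+4e^{2\beta})/(\rho\varepsilon)$. Then $f_{\rm all}$ is the unique minimizer of $\mathcal L_1$, up to a linear isometry.*

Averaging $M$ SimCLR terms outside the logarithm gives the population loss $\mathcal L_1$ again. So the collapse in Theorem 3.1 comes from the position of the sum.

### 3.3. From the NCA loss to noise stability

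Consider a dictator that gives orthogonal codes to different values, and ignore coincidences of probability $1/q$. Its negatives contribute $B=N$, and any $M-1$ of its positives contribute

$$
U^*=M-1+(e^\beta-1)\,\mathrm{Bin}(M-1,\rho).
$$

The cost of giving the remaining positive similarity $s$ instead of $1$ is measured by

$$
J(s)=\mathbb E\,j(s;U^*,N),\qquad j(s;U,B)=M\log\Big(1+\frac B{U+e^{\beta s}}\Big)-M\log\Big(1+\frac B{U+e^\beta}\Big). \tag{3}
$$

For $M=1$ this function is convex. Under the hypotheses of Theorem 3.1 it is strictly concave on $[0,1]$. Spreading weight over many features concentrates $s$ near $\rho$, whereas a dictator has $s\in\{0,1\}$ with about the same mean. A concave cost prefers the dictator.

This is only a heuristic, because a general encoder can be nonlinear and can have negative similarities. Appendix B proves that dictators nevertheless minimize $\mathbb E_+J(s)$, up to errors controlled by $\Sigma$. Appendix C transfers this to $\mathcal L_M$ and removes the errors, so the conclusion is exact at finite $q$ and $N$.

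## 4. Downstream Results

**Evaluation protocol.** We freeze an exact population minimizer and fit a classifier on top of it. For even $q$ and odd $n$, we use the balanced binary tasks $Y_i=(-1)^{x_i}$ and $Y_{\rm maj}=\operatorname{sign}\sum_iY_i$. An augmentation changes $Y_i$ with probability $\varepsilon/2$. It changes $Y_{\rm maj}$ with probability $O(\sqrt\varepsilon)$, uniformly in $n$ (Peres, 2004).

### 4.1. The effect of $M$

**Corollary 4.1.** *Assume the hypotheses of Theorems 3.1 and 3.2, with $d\ge nq$, $q$ even and $n$ odd.*

1. *Every minimizer of $\mathcal L_1$ has a linear probe of accuracy $1$ on each of the $n+1$ tasks.*
2. *For every minimizer of $\mathcal L_M$, there are $n-1$ tasks $Y_i$ on which every classifier has accuracy exactly $\frac12$. On $Y_{\rm maj}$, every classifier has accuracy at most $\frac12+\frac1{2\sqrt n}$ and cross entropy at least $(1-\frac1n)\log2$.*

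*Proof.* Every mean-zero function of $x_i$ is linear in $\mathbf v_{x_i}$, which gives the first claim. A dictator on feature $i$ is independent of $Y_k$ for $k\ne i$. Since the features are independent,

$$
\sum_i\mathbb E\big(\mathbb E[Y_{\rm maj}\mid x_i]\big)^2\le1,\qquad \sum_iI(Y_{\rm maj};x_i)\le\log2.
$$

In each sum the terms are equal. The best accuracy from $x_i$ is $\frac12+\frac12\mathbb E|\mathbb E[Y_{\rm maj}\mid x_i]|$, and the best cross entropy is $\log2-I(Y_{\rm maj};x_i)$. ∎

With infinite data, Theorem 3.1 of Ko et al. bounds the supervised loss of the minimizer by $\min\mathcal L_M+O(N^{-1/2})$. Their argument treats positives as independent draws from the anchor's class. The bound cannot be extended to all augmentations that preserve the label with high probability. To see this, take $N$ large, then $t$ small, then $\varepsilon$ small, then $q$ and $n$ large. By (S8) below, $\min\mathcal L_M$ tends to $0$. So does the probability of a label change, while the supervised loss on $Y_{\rm maj}$ tends to $\log2$.

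### 4.2. The effect of $q$ and $\varepsilon$

The condition $q\ge C/\varepsilon$ has the right order.

**Theorem 4.2.** *For all $M$, $N$ and $t$ there are $c'>0$ and $n_0$ such that $\mathcal L_M(f_{\rm all})<\mathcal L_M^{\rm dict}$ whenever $q\le c'/\varepsilon$ and $n\ge n_0$.*

At larger corruption rates, dictators still beat all other encoders that have no dominant direction.

**Theorem 4.3.** *Let $M\ge2$, $(M-1)(M-1+N)>e^{2/t}$ and $0<\varepsilon<1$. There are $c,\sigma_0,q_0>0$, depending only on $(M,N,t,\varepsilon)$, such that (2) holds whenever $q\ge q_0$ and $\sigma\le\sigma_0$.*

For example, at $t=1/2$ the hypothesis holds for all $M\ge2$ and $N\ge54$.

## 5. Conclusion

Under mild random corruption of large-alphabet features, the optimal SimCLR encoder keeps every feature and the optimal NCA encoder keeps one. Any general guarantee that more positives help must therefore restrict the augmentations, the encoders or the optimizer.

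Our results concern the population loss (1), without debiasing, mixup or adversarial terms, and the constants are not optimized. Inequality (2) covers near-minimizers, but Corollary 4.1 does not, since a probe can amplify a small residual. We do not know whether the restriction on $\sigma$ in Theorem 4.3 can be removed.

## A. The SimCLR Minimizer

*Proof of Theorem 3.2.* Let $k_i=\mathbf v_{x_i}^T\mathbf v_{y_i}$, which equals $1$ if $x_i=y_i$ and $-1/(q-1)$ otherwise. Let $K_l$ be the average of $\prod_{i\in T}k_i$ over sets $T$ of size $l$. The Gram matrix of $f_{\rm all}$ is $K_1$.

The integrand of $\mathcal L_1$ is strictly convex in the differences $s(x,x_i^-)-s(x,x^+)$. For every $x,y$, the event $x^+=x$, $x_1^-=y$ has positive probability. Hence $\mathcal L_1$ is strictly convex on Gram matrices with unit diagonal, and it suffices to check first-order optimality at $K_1$.

Let $p_i$ be the softmax weight of the $i$th negative under $K_1$, and let $\omega=\sum_ip_i$. We must show that $K_1$ maximizes

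$$
\lambda(K)=\mathbb E\Big[\omega K(x,x^+)-\sum_ip_iK(x,x_i^-)\Big].
$$

This functional is invariant under permuting the features and permuting the values of each feature. An invariant positive semidefinite kernel with unit diagonal is a convex combination of $K_0,\dots,K_n$ (Delsarte, 1973). So we only need to compare these kernels.

We have $\lambda(K_0)=0$, $\omega\ge\omega_0:=1/(1+e^{2\beta})$, $p_i\le e^{2\beta}/N$ and $\mathbb E_-|k_i|=2/q$. For $l\ge1$, the negatives therefore contribute at most $2e^{2\beta}/q$ in absolute value to $\lambda(K_l)$.

Put $\Pi=k_2\cdots k_l$ if $l\ge2$, and $\Pi=0$ if $l=0$. On a positive pair, $1-\Pi$ is nonnegative, is independent of $k_1$, and has mean at least $\varepsilon$. Also, $k_1=1$ with probability at least $\rho$, and the negative part of $k_1$ has mean at most $1/q$. By symmetry among the features, for $l\ne1$,

$$
\lambda(K_1)-\lambda(K_l)\ge\mathbb E[\omega k_1(1-\Pi)]-\frac{4e^{2\beta}}q\ge\Big(\omega_0\rho-\frac1q\Big)\varepsilon-\frac{4e^{2\beta}}q\ge0.\qquad∎
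$$

## B. A Noise Stability Inequality

In this appendix the input space is any finite product probability space, with features redrawn from their own marginals. Call $J\in C^2[-1,1]$ *$m$-regular*, for $m>0$, if

$$
J(1)=0,\qquad m\le-J'\le1/m,\qquad |J''|\le1/m,\qquad J''\le-m\ \text{ on }[0,1].
$$

**Theorem B.1.** *There are $p\in(1,2)$ and $\sigma_1,c,C>0$, depending only on $m$, such that for every $m$-regular $J$ and every encoder with $\sigma\le\sigma_1$,*

$$
\mathbb E_+J(s)\ \ge\ \varepsilon\Big[J(0)+c\rho\,\eta(f)-C\big(\|\mu\|^2+\operatorname{tr}\Sigma^p\big)\Big].
$$

### B.1. Integer moments

For a vector-valued $g$, let $W_l(g)$ be the squared $L^2$ norm of its degree-$l$ part in the Efron–Stein decomposition, and let $W(g)=\sum_{l\ge2}W_l(g)$. Then $\mathbb E_+g(x)^Tg(y)=\sum_l\rho^lW_l(g)$ (O'Donnell, 2014, Chapter 8). Applying this to $f$ and $f\otimes f$ gives

$$
\mathbb E_+(1-s)\ge\varepsilon\big[1-\|\mu\|^2+\rho W(f)\big],\qquad \mathbb E_+(1-s^2)\ge\varepsilon\big[1-v+\rho W(f\otimes f)\big]. \tag{S1}
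$$

**Lemma B.2.** *If $\|\mu\|^2\le1/4$, then $\eta(f)\le69\,[W(f)+W(f\otimes f)]$.*

*Proof.* Call the two weights $W$ and $W'$. Let $w_i=\mathbb E\|\mathbb E[f\mid x_i]-\mu\|^2$ and $V=\sum_iw_i=1-\|\mu\|^2-W$. Then $\eta(f)=V-\max_iw_i+W$. If $V<1/2$, then $W\ge1/4$ and we are done.

Otherwise, for a set $S$ of features, put $g=\mathbb E[f\mid x_S]-\mu$, $g'=\mathbb E[f\mid x_{S^c}]-\mu$ and $f_0=\mu+g+g'$. Then $\|f_0\|\le3$ pointwise and $\|f-f_0\|_{L^2}^2\le W$. Hence $\|f\otimes f-f_0\otimes f_0\|_{L^2}\le4\sqrt W$.

Project onto the Efron–Stein components that meet both $S$ and $S^c$. The projection of $f\otimes f$ has norm at most $\sqrt{W'}$. The projection of $f_0\otimes f_0$ is $g\otimes g'+g'\otimes g$, whose squared norm is at least $2\|g\|_{L^2}^2\|g'\|_{L^2}^2$. Therefore

$$
2\sum_{i\in S}w_i\sum_{i\notin S}w_i\le\big(\sqrt{W'}+4\sqrt W\big)^2\le17(W+W').
$$

Averaging over a uniformly random $S$ gives $V(V-\max_iw_i)\le\sum_{i\ne k}w_iw_k\le34(W+W')$. Since $V\ge1/2$, the claim follows. ∎

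### B.2. Fractional moments

We use the following result (Chen and Tropp, 2014, Theorems 1.3 and 1.5 of the arXiv version). If $Z$ is a positive semidefinite matrix depending on independent, finitely valued variables $x_1,\dots,x_n$, and $1\le p\le2$, then

$$
\mathbb E\operatorname{tr}Z^p-\operatorname{tr}(\mathbb EZ)^p\le\sum_i\mathbb E\big[\operatorname{tr}Z^p-\operatorname{tr}(\mathbb E[Z\mid x_{-i}])^p\big]. \tag{S2}
$$

**Lemma B.3.** *For every vector-valued $g$ and $1\le p\le2$,*

$$
\mathbb E_+|g(x)^Tg(y)|^p\le\rho\,\mathbb E\|g\|^{2p}+\varepsilon\operatorname{tr}(\mathbb Egg^T)^p.
$$

*Proof.* Let $S$ be the set of kept features and $Z_S=\mathbb E[gg^T\mid x_S]$. Given $S$ and $x_S$, the points $x$ and $y$ are i.i.d. The conditional $p$th absolute moment of $g(x)^Tg(y)$ is thus at most $(\operatorname{tr}Z_S^2)^{p/2}\le\operatorname{tr}Z_S^p$.

Let $F(S)=\mathbb E\operatorname{tr}Z_S^p-\operatorname{tr}Z_\emptyset^p$, and let $P(\rho)$ be its mean over $S$. Differentiating, and then applying (S2) to each $Z_S$, gives

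$$
\rho P'(\rho)=\mathbb E\sum_{i\in S}\big[F(S)-F(S\setminus\{i\})\big]\ge P(\rho).
$$

So $P(\rho)/\rho$ is nondecreasing and $P(\rho)\le\rho P(1)$, which proves the claim. ∎

The next lemma lets a single shifted moment control $J$.

**Lemma B.4.** *Let $\theta\in C^2[-1,1]$ satisfy $\theta(0)=0$, $\theta(1)=1$, $\theta'\ge m_0>0$ and $|\theta''|\le K$, with $\theta''\ge m_0$ on $[0,1]$. There are $p\in(1,2)$ and $\gamma_0>0$, depending only on $m_0$ and $K$, and there is $\gamma\ge\gamma_0$, such that on $[-1,1]$*

$$
\theta(s)\le\psi(s):=\frac{|s+\gamma|^p-\gamma^p}{H},\qquad H=(1+\gamma)^p-\gamma^p.
$$

*Proof.* On $[0,1]$ we have $\theta(s)\le s-\frac{m_0}2s(1-s)$, so $\alpha:=\theta'(0)\in[m_0,1-m_0/2]$. Let $\delta=m_0/(4K)$. Choose $p>1$ with $\delta^{p-1}\ge1-m_0/4$ and $p-1\le m_0\delta/2$.

As $\gamma$ runs from $0$ to $\infty$, $\psi'(0)=p\gamma^{p-1}/H$ moves continuously from $0$ toward $1$. Choose $\gamma$ with $\psi'(0)=\alpha$. Since $H\ge(1+\gamma)^{p-1}\ge1$, we get $\gamma\ge\gamma_0:=(m_0/2)^{1/(p-1)}$ and $\psi'(1)\le p$. Convexity gives $\psi'(1)\ge1$, so

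$$
\psi'(\delta)\ge\delta^{p-1}\psi'(1)\ge\alpha+K\delta.
$$

The function $\psi'(s)-\alpha-Ks$ is concave on $[-\gamma,\infty)$, vanishes at $0$, and is nonnegative at $\delta$. It is therefore nonnegative on $[0,\delta]$ and nonpositive on $[-\gamma,0]$. Also, $\psi'\le0$ to the left of $-\gamma$. Thus $\psi'\ge\theta'$ on $[0,\delta]$ and $\psi'\le\theta'$ on $[-1,0]$, which proves the claim on $[-1,\delta]$.

On $[\delta,1]$, the tangent at $1$ gives $\psi(s)\ge s-(p-1)(1-s)\ge\theta(s)$. ∎

### B.3. Proof of Theorem B.1

With $\kappa=m/6$ and $b=J(0)-2\kappa\in[m/2,1/m]$, define $\theta$ by

$$
J(s)=b\,(1-\theta(s))+\kappa(1-s)+\kappa(1-s^2). \tag{S3}
$$

Then $\theta$ satisfies the hypotheses of Lemma B.4, with constants depending only on $m$. Take $\sigma_1=\min(\gamma_0/2,1/4)$ and $g=(\sqrt\gamma,f)$. At a unit vector $(\tau,w)$, the quadratic form of $\mathbb Egg^T$ is

$$
\gamma\tau^2+2\sqrt\gamma\,\tau\mu^Tw+w^T\Sigma w\le(\gamma+2\|\mu\|^2)\tau^2+(\gamma/2+\sigma)\|w\|^2\le\gamma+2\|\mu\|^2.
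$$

This bounds the top eigenvalue. By interlacing, the remaining eigenvalues are bounded one by one by those of $\Sigma$. Using convexity of the $p$th power,

$$
\operatorname{tr}(\mathbb Egg^T)^p\le(\gamma+2\|\mu\|^2)^p+\operatorname{tr}\Sigma^p\le\gamma^p+2H\|\mu\|^2+\operatorname{tr}\Sigma^p.
$$

Lemmas B.3 and B.4 now give $\mathbb E_+\theta(s)\le\rho+\varepsilon(2\|\mu\|^2+\operatorname{tr}\Sigma^p)$. Substitute this and (S1) into (S3). The theorem follows from $v\le\operatorname{tr}\Sigma^p$ and Lemma B.2. ∎

## C. Lower Bounds for the NCA Loss

From now on $J$ is the function in (3).

### C.1. Bridging the NCA loss and $J$

**Lemma C.1.** *Let $X_1,\dots,X_M$ and $\tilde X_1,\dots,\tilde X_M$ be two independent i.i.d. sequences of positive, finitely valued variables. Let $\tilde U=\sum_{l\ge2}\tilde X_l$. For $\ell(A)=\log(1+B/A)$ with $B>0$, and also for $\ell(A)=-\log A$,*

$$
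\mathbb E\,\ell\Big(\sum_lX_l\Big)\ge\mathbb E\,\ell\Big(\sum_l\tilde X_l\Big)+M\,\mathbb E\big[\ell(\tilde U+X_1)-\ell(\tilde U+\tilde X_1)\big].
$$

*Proof.* We have $\log(1+B/A)=\int_0^\infty e^{-\tau A}(1-e^{-\tau B})\,d\tau/\tau$. Under the integral, apply $P^M\ge\tilde P^M+M\tilde P^{M-1}(P-\tilde P)$ with $P=\mathbb Ee^{-\tau X_1}$ and $\tilde P=\mathbb Ee^{-\tau\tilde X_1}$. For the second function, subtract $\log B$ and let $B\to\infty$. ∎

**Lemma C.2.** *Let $M\ge2$. Then $J$ is $m$-regular in each of these cases:*

1. *$\varepsilon\le\varepsilon_1(M,N,t)$, for some $\varepsilon_1\in(0,1/2]$, with $m=m(M,N,t)$;*
2. *$N\ge2e^{2\beta}$, with $m=m(M,t)$;*
3. *$(M-1)(M-1+N)>e^{2\beta}$, with $m=m(M,N,t)$.*

*Proof.* Write $u=e^{\beta s}$ and $U=U^*\in[M-1,(M-1)e^\beta]$. Then

$$
-J'=M\beta\,\mathbb E\frac{uN}{(U+u)(U+N+u)},\qquad -J''=M\beta^2\,\mathbb E\frac{uN\,[U(U+N)-u^2]}{(U+u)^2(U+N+u)^2}.
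$$

The required bounds on $J'$ and $|J''|$ hold uniformly in $N$ and $\varepsilon$, so only the bracket needs attention. At $\varepsilon=0$ we have $U\ge u$, so the bracket is at least $N$, and case 1 follows by continuity. In case 2 the bracket is at least $N/2$. In case 3 it is at least $(M-1)(M-1+N)-e^{2\beta}>0$. ∎

### C.2. Bridging an encoder and a dictator

**Theorem C.3.** *Let $M\ge2$, let $J$ be $m$-regular, and let $\rho\ge m$. There are $\sigma_0,c,C>0$, depending only on $(M,t,m)$, such that (2) holds whenever $\sigma\le\sigma_0$ and $q\ge C/\varepsilon$.*

*Proof.* Constants depend only on $(M,t,m)$ and may change from line to line. Assume that feature 1 attains $\eta=\eta(f)$. For a pair $(x,y)$, write $a=x_1$ and $b=y_1$. Put $\xi=\sqrt{\sigma+1/q}$, which we may assume is at most $1$.

Let $\mathbb E_K$ and $\mathbb E_R$ denote $\mathbb E_+$ conditioned on feature 1 being kept or redrawn. Under $\mathbb E_R$, $b$ is independent of $x$, and $a$ is independent of $y$.

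**Step 1: the competing dictator.** Let $\bar f_a=\mathbb E[f\mid x_1=a]$ and $r(x)=f(x)-\bar f_a$. Let $\nu_a=1-\|\bar f_a\|^2=\mathbb E[\|r\|^2\mid a]$, so $\mathbb E\nu_a=\eta$. The kernel

$$
\tilde s=\bar f_a^T\bar f_b+\nu_a\mathbf 1_{a=b}
$$

is positive semidefinite with unit diagonal, so it is the similarity of a dictator $\tilde f$. We have $s-\tilde s=z+\Delta$, where

$$
z=r(x)^Tr(y),\qquad \Delta=r(x)^T\bar f_b+\bar f_a^Tr(y)-\nu_a\mathbf 1_{a=b}.
$$

Since $\Sigma=\mathbb E\bar f_a\bar f_a^T+\mathbb Err^T$, both summands have operator norm at most $\sigma$. By independence, under either $\mathbb E_R$ or $\mathbb E_-$,

$$
\mathbb E[\tilde s^2\mid x]\le\xi^2,\qquad \mathbb E\Delta^2\le6\xi^2\eta,\qquad \mathbb E[\Delta\mid a,b]=-\nu_a\mathbf 1_{a=b}. \tag{S4}
$$

Using also $\|r\|\le2$ and Cauchy–Schwarz,

$$
\mathbb E_-z^2\le\sigma\eta,\qquad \mathbb E_Rz^2\le4\eta,\qquad \mathbb E_R\big[|z|\,\big|\,a,b\big]\le\sqrt{\nu_a\nu_b}. \tag{S5}
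$$

**Step 2: linearization.** Let $\tilde A,\tilde B$ be the sums in (1) for $\tilde f$, and let $\tilde U$ be the corresponding sum over $M-1$ positives. Apply Lemma C.1 given the anchor and the negatives:

$$
\mathcal L_M(f)\ge\mathbb E\log(1+B/\tilde A)+\mathbb E\big[j(s;\tilde U,B)-j(\tilde s;\tilde U,B)\big]. \tag{S6}
$$

Here $s$ and $\tilde s$ are evaluated at one further positive $y$.

The first integrand is convex in the $N$ negative similarities, with partial derivatives in $[0,C/N]$. Condition on the first feature of every sample. Each negative similarity then has mean $\tilde s-\nu_a\mathbf 1_{a=b}$. By Jensen's inequality, the first term of (S6) is at least $\mathcal L_M(\tilde f)-C\eta/q$.

For the second term, note that $j$ is a signed sum of log-sum-exp functions of $(\beta s,\log U,\log B)$. Its first and second derivatives in these variables are therefore bounded on $\mathbb R^3$. Replacing $B$ by $\tilde B$ costs at most

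$$
C\,\mathbb E_+\big[|s-\tilde s|\,\delta(x)\big],\qquad \delta(x):=\mathbb E_-\big[|s-\tilde s|\,\big|\,x\big].
$$

We have $\delta\le2\xi$ by (S4) and $\mathbb E_-[s^2\mid x]\le\sigma$. We also have $\mathbb E\delta^2\le C\xi^2\eta$ by (S4) and (S5). Put $D=\rho\,\mathbb E_K(1-s)$. Kept pairs have $\tilde s=1$ and cost at most $C\xi D$. Redrawn pairs cost at most $C\xi\varepsilon\eta$, by Cauchy–Schwarz.

After this replacement, the second term is $\mathbb E_+[J_a(s)-J_a(\tilde s)]$, where $J_a(\cdot)=\mathbb E[j(\cdot\,;\tilde U,\tilde B)\mid a]$. Couple $\tilde U$ and $U^*$ by which positives keep feature 1. The first bound in (S4) gives

$$
\mathbb E\big[\,|\log(\tilde U/U^*)|+|\log(\tilde B/N)|\ \big|\ a\big]\le C\xi.
$$

Hence $|J_a'-J'|\le C\xi$ on $\mathbb R$. Since $J_a(1)=J(1)=0$, kept pairs contribute at least $\rho\,\mathbb E_KJ(s)-C\xi D$. For redrawn pairs, Taylor's theorem gives

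$$
J_a(\tilde s+z+\Delta)-J_a(\tilde s)=J(z)-J(0)+J_a'(\tilde s)\Delta+O\big((\xi+|\tilde s|)|z|+|\Delta z|+\Delta^2\big).
$$

By (S4) and (S5), the last two terms have $\mathbb E_R$-mean $O(\xi\eta)$.

Define

$$
G=\rho\,\mathbb E_KJ(s)+\varepsilon\,\mathbb E_R[J(z)-J(0)].
$$

Since $J(s)\ge m(1-s)$ and $\mathbb E_R|z|\le\eta$, we have $mD\le G+C\varepsilon\eta$. Collecting the estimates,

$$
\mathcal L_M(f)-\mathcal L_M(\tilde f)\ge(1-C\xi)\,G-C\xi\varepsilon\eta-C\eta/q. \tag{S7}
$$

**Step 3: splitting off feature 1.** Applied directly to $f$, Theorem B.1 has an error that does not vanish with $\eta$. We will apply it to a modified encoder.

Let $u_a$ be a top unit eigenvector of $\mathbb E[ff^T\mid a]$. Its eigenvalue satisfies $\lambda_a\ge\|\bar f_a\|^2=1-\nu_a$. Write $f(x)=\phi(x)u_a+h(x)$ with $h(x)\perp u_a$. Then $\mathbb E[\phi h\mid a]=0$ and $\mathbb E[\|h\|^2\mid a]\le\nu_a$. It follows that

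$$
\Sigma=\mathbb E\lambda_au_au_a^T+\mathbb Ehh^T.
$$

So for both $V=r$ and $V=h$, the matrix $\Sigma_V=\mathbb EVV^T$ has operator norm at most $\sigma$ and trace at most $\eta$.

Let $\bar\phi_a$ and $\bar h_a$ be the conditional means. We have $\bar h_a=\mathbb E[(1-\bar\phi_a\phi)h\mid a]$ and

$$
\mathbb E[(1-\bar\phi_a\phi)^2\mid a]\le1-\bar\phi_a^2=\nu_a+\|\bar h_a\|^2\le2\nu_a.
$$

Thus $\|\bar h_a\|\le\sqrt2\,\nu_a$. Also $\operatorname{Var}(\phi\mid a)\le\min(\nu_a,\lambda_a)\le2\nu_a\lambda_a$, because $\nu_a+\lambda_a\ge1$.

Put $w=r-h=(\phi-\bar\phi_a)u_a-\bar h_a$. For $V\in\{r,h\}$, apply Cauchy–Schwarz given $a$ and then over $a$:

$$
\mathbb E_R|w(x)^TV(y)|\le\mathbb E\sqrt{2\nu_a\,\lambda_au_a^T\Sigma_Vu_a}+\sqrt\sigma\,\mathbb E\|\bar h_a\|\le2\sqrt{2\sigma}\,\eta.
$$

Now $z-h(x)^Th(y)=w(x)^Tr(y)+h(x)^Tw(y)$, and the pair $(x,y)$ is exchangeable. So replacing $z$ by $h(x)^Th(y)$ changes $G$ by at most $C\xi\varepsilon\eta$.

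**Step 4: enlarging the alphabet.** Replace feature 1 by a pair $(a,k)$, with $k$ independent and uniform on $[Q]$. The pair is kept or redrawn as a whole. Let $\mathbf e_a$ be the standard basis of $\mathbb R^q$, and let $\mathbf w_1,\dots,\mathbf w_Q$ be the unit vertices of a centered regular simplex. Define the encoder

$$
\hat f=\big(\phi(x)\,\mathbf e_a\otimes\mathbf w_k,\ h(x)\big).
$$

It has the following properties.

- Its similarity equals $s$ on kept pairs. On redrawn pairs it equals $h(x)^Th(y)$, up to a mean absolute error of at most $2/Q$.
- Its second moment $\hat\Sigma$ is block diagonal, with $\|\hat\Sigma\|_{\rm op}\le\max(\sigma,\frac1{Q-1})$ and $\operatorname{tr}\hat\Sigma^p\le(Q-1)^{1-p}+\sigma^{p-1}\eta$.
- Its mean has norm $\|\mathbb Eh\|\le\min(\sqrt\sigma,\sqrt2\,\eta)$, so its squared norm is at most $\sqrt{2\sigma}\,\eta$.
- It satisfies $\eta(\hat f)\ge\eta/2$. Indeed, its residual for the first feature is $\eta$. For $i\ne1$ its residual is $\mathbb E\phi^2+\mathbb E\|h-\mathbb E[h\mid x_i]\|^2$, which is at least $\frac12\mathbb E\|f-\mathbb E[f\mid x_i]\|^2\ge\eta/2$.

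Take $\sigma_0\le\sigma_1$, apply Theorem B.1 to $\hat f$, and let $Q\to\infty$. Together with Step 3 and $\rho\ge m$, this gives

$$
G\ge\varepsilon\eta\,\big(c-C\xi-C\sigma^{p-1}\big).
$$

Substitute into (S7). If $\sigma_0$ is small and $q\varepsilon$ is large, we obtain $\mathcal L_M(f)\ge\mathcal L_M(\tilde f)+c\varepsilon\eta$, which implies (2). ∎

*Proof of Theorem 4.3.* Use case 3 of Lemma C.2, decrease $m$ so that $m\le\rho$, and apply Theorem C.3. ∎

### C.3. Encoders with a dominant direction

**Lemma C.4.** *For all $M$, $N$ and $t$, let $\ell_0=\log(1+Ne^{-\beta}/M)$. With constants depending only on $(M,N,t)$, every encoder satisfies*

$$
\mathcal L_M(f)\ge\ell_0+cv,\qquad\text{and}\qquad \mathcal L_M^{\rm dict}\le\ell_0+C(\varepsilon+1/q). \tag{S8}
$$

*Proof.* Since $A\le Me^\beta$, the integrand of (1) is at least $\log(1+Be^{-\beta}/M)$. As a function of the negative similarities, this is increasing and strongly convex on $[-1,1]^N$. Expand it at $0$ and use $\mathbb E_-s=\|\mu\|^2\ge0$ and $\mathbb E_-s^2=v$.

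For the upper bound, take the dictator $\mathbf e_{x_1}$. Its integrand is bounded, and equals $\ell_0$ outside an event of probability at most $M\varepsilon+N/q$. ∎

*Proof of Theorem 4.2.* A dictator has $\operatorname{rank}\Sigma\le q$, so $v\ge1/q$ and its loss is at least $\ell_0+c/q$. The encoder $f_{\rm all}$ has $\mathbb E_+(1-s)=\varepsilon$, $\mu=0$ and $v=1/(n(q-1))$. Replacing its positive similarities by $1$ changes its loss by at most $C\varepsilon$. The same expansion then gives $\mathcal L_M(f_{\rm all})\le\ell_0+C\varepsilon+C/(nq)$. This is less than $\ell_0+c/q$ when $q\varepsilon$ is small and $n$ is large. ∎

**Lemma C.5.** *If $M\ge2$, $\beta\le1$ and $\varepsilon\le1/3$, then every encoder satisfies*

$$
\mathcal L_M(f)-\mathcal L_M^{\rm dict}\ge0.04\,\beta^2v-C(1/N+1/q),\qquad C=C(M,t).
$$

*Proof.* Write

$$
\chi(s):=\mathbb E\log(U^*+e^{\beta s})=\chi(0)+\chi'(0)s+R(s)s^2,\qquad R(s)=\int_0^1(1-\tau)\chi''(\tau s)\,d\tau\ge0.
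$$

**$R$ is nondecreasing on $[-1,1]$.** We have $R'(s)=\int_0^1\tau(1-\tau)\chi'''(\tau s)\,d\tau$, with

$$
\chi'''(s)=\beta^3\,\mathbb E\,\zeta(\log U^*-\beta s),\qquad \zeta(z)=\frac{e^z(e^z-1)}{(e^z+1)^3}.
$$

The function $\zeta$ is odd, positive on $(0,\infty)$, and increasing on $[0,\log(2+\sqrt3)]$. There are three cases.

- If $s\le0$ or $M\ge4$, then $\log U^*\ge\beta s$, so $\chi'''(s)\ge0$.
- If $M=3$, only $U^*=2$ can contribute negatively, and only when $\beta s>\log2$. Since $e^\beta\le1+\sqrt3$, we then have $0<\beta s-\log2\le\log(1+e^\beta)-\beta s\le\log(2+\sqrt3)$. The value $U^*=1+e^\beta$ has probability $2\rho\varepsilon\ge\varepsilon^2$, so its contribution compensates and $\chi'''(s)\ge0$.
- If $M=2$ and $0\le s\le1$, then $\chi'''(\tau s)\ge\beta^3[\rho\,\zeta(\beta(1-\tau))-\varepsilon\,\zeta(\beta\tau)]$. The weight $\tau(1-\tau)$ is symmetric about $1/2$ and $\rho\ge\varepsilon$, so $R'(s)\ge0$.

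**The positives.** From $U^*+1\ge M$ and $\log(1+z)\le z$ we get $M\chi'(0)\le\beta$ and $MR(1)\le e^\beta-1-\beta\le0.72\beta^2$. Let $A^*=M+(e^\beta-1)\mathrm{Bin}(M,\rho)$. Lemma C.1, the bound $R(s)\le R(1)$ and (S1) give

$$
\mathbb E\log A-\mathbb E\log A^*\le M\big[\mathbb E_+\chi(s)-\rho\chi(1)-\varepsilon\chi(0)\big]\le\varepsilon\big(\beta\|\mu\|^2+0.72\beta^2v\big).
$$

**The negatives.** A second-order expansion given $x$ shows that

$$
\mathbb E\log(B/N)\ge\mathbb E\log\mathbb E_-[e^{\beta s}\mid x]-C/N.
$$

Let $X$ be a random variable in $[-1,1]$. Tilting its law by $e^{\tau X}$, for $\tau\ge0$, gives a density of at least $e^{-2\tau}$, and hence a variance of at least $e^{-2\tau}\operatorname{Var}X$. Therefore

$$
\log\mathbb Ee^{\beta X}\ge\beta\,\mathbb EX+\operatorname{Var}X\int_0^\beta(\beta-\tau)e^{-2\tau}d\tau\ge\beta\,\mathbb EX+0.28\beta^2\operatorname{Var}X.
$$

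Apply this given $x$, and use $\mathbb E(f(x)^T\mu)^2\le\|\mu\|^2$:

$$
\mathbb E\log(B/N)\ge\beta\|\mu\|^2+0.28\beta^2(v-\|\mu\|^2)-C/N.
$$

**Combining the bounds.** We have $\mathcal L_M\ge\mathbb E\log B-\mathbb E\log A$. For $\varepsilon\le1/3$ and $\beta\le1$, the total coefficient of $\|\mu\|^2$ is positive, so

$$
\mathcal L_M(f)\ge\log N-\mathbb E\log A^*+0.04\beta^2v-C/N.
$$

The dictator $\mathbf e_{x_1}$ has $A\ge A^*$ when $A^*$ counts the positives that keep feature 1. By Jensen's inequality it also has $\mathbb E\log(A+B)\le\log N+C(1/N+1/q)$. Subtracting its loss proves the lemma. ∎

### C.4. Proof of Theorem 3.1

In case (a), take $\varepsilon_0\le\varepsilon_1$ and use case 1 of Lemma C.2. In case (b), take $N_0\ge2e^{2\beta}$ and use case 2. We may assume $m\le1/2\le\rho$. Theorem C.3 then proves (2) for all encoders with $\sigma\le\sigma_0$. The threshold $\sigma_0$ does not depend on $\varepsilon$, and in case (b) it does not depend on $N$ either.

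If $\sigma>\sigma_0$, then $v>\sigma_0^2$. In case (a), apply Lemma C.4, decreasing $\varepsilon_0$ and increasing $C$ as needed. In case (b), apply Lemma C.5, increasing $N_0$ and $C$ as needed. In both cases $\mathcal L_M(f)-\mathcal L_M^{\rm dict}$ is at least a positive constant. Since $\varepsilon\,\eta(f)\le1$, inequality (2) follows after decreasing $c$.

Finally, if $d\ge q$, then $\mathcal L_M^{\rm dict}$ is attained in dimension $d$. So (2) forces $\eta(f)=0$ at every minimizer. ∎
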